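# The Attention Capacity of Second-Order Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent predicts by a similarity-weighted average of $n$ past cases, and chooses the weights of the attributes by cross-validation. We show that she behaves as if she allocated attention optimally subject to a Shannon capacity of $\log n$. The result holds for independent fair binary attributes, whose number may be nearly exponential in $n$, and it describes all nearly optimal beliefs. It also determines when agents who share a database agree, provided that variables are cheap to use. If attributes interact at most in pairs, the agents agree, even when they fail to learn the truth. With three-way interactions they can disagree, and the threshold for this is $\log_2 n$ attributes. Finally, a nearly optimal similarity function can be found in polynomial time with high probability.

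---

When do people who have seen the same cases hold the same beliefs? Argenziano and Gilboa [1] study this question for agents who predict by similarity to past cases, as in kernel regression ([2], [3]) and exemplar models of categorization ([4], [5]). Their agents also learn which attributes make cases similar. This is *second-order induction*, and its outcome is an *empirically optimal similarity function* (EOSF).

The results of [1] concern two extremes. With a fixed number of variables and many observations, agents learn the truth and therefore agree. With enormously many variables, some fit the data by accident, and agents may adopt different ones. The proof waits for a random variable to track all $n$ outcomes, which takes exponentially many variables. Most prediction problems of interest lie between these extremes. There are too many relevant factors for a close precedent to exist, but too few for a perfect fit to arise by chance.

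We solve the model in this intermediate range for independent fair binary attributes. The solution connects case-based reasoning to the theory of limited attention. Our agent has perfect memory and no limit on processing information. Nevertheless, her beliefs are asymptotically those of an agent who knows the true law, attends only partly to each attribute, and allocates attention optimally under a constraint on mutual information (Theorem 1). The constraint has the form postulated by Sims [6], and partial attention has the form postulated by Gabaix [7]. Here both are derived, and the capacity is the logarithm of the number of cases.

The characterization gives a sharp answer to the question of agreement (Theorem 2). Up to about $\log_2 n$ variables, agents learn the truth. Beyond that point, the answer depends on how the variables interact. If they interact at most in pairs, the attention problem has a hidden convexity, and all nearly optimal agents make nearly the same predictions. If they interact in triples, equally successful agents may hold different theories as soon as there are $(1+\delta)\log_2 n$ variables. Their disagreement does not come from overfitting: all the variables they use are relevant, and they do equally well on new data.

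Limited capacity also makes the search for a similarity function manageable. The problem is NP-hard in the worst case [1], but on random databases it has a polynomial-time approximation scheme (Theorem 3).

## 1 Model

### 1.1 Similarity-Based Beliefs

A database consists of $n$ i.i.d. copies $(x_i,y_i)$ of a pair $(x,y)\in\{0,1\}^m\times\mathbb R$. As in [1], a vector $w\in[0,\infty]^m$ defines a similarity function and a *belief*,

$$
s^w(x,x')=\exp\Big(-\sum_{j\le m} w^j(x^j-x'^j)^2\Big),\qquad 
\bar y^w(x)=\frac{\sum_i s^w(x_i,x)\,y_i}{\sum_i s^w(x_i,x)}. \tag{1.1}
$$

Here $\infty\cdot0=0$, and a fixed default $y_0$ is used if the denominator vanishes. Let $\bar y^w_{-i}$ be the belief computed without case $i$. Given a cost $c\in[0,1]$ per variable, put

$$
MSE(w)=\frac1n\sum_i\big(y_i-\bar y^w_{-i}(x_i)\big)^2,\qquad AMSE(w)=MSE(w)+c\,|supp(w)|.
$$

We call $w$ an *$\varepsilon$-EOSF* if $AMSE(w)\le\inf AMSE+\varepsilon$.

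### 1.2 The Environment

We let $n\to\infty$, and allow $m$, $c$ and the distribution of $(x,y)$ to depend on $n$. The *law* is $f(x)=E[y\mid x]$, and $\sigma^2=E(y-f(x))^2$. The norm $\|\cdot\|$ is that of $L^2$ under the uniform measure on $\{0,1\}^m$. Logarithms are natural unless a base is shown.

Every law has a unique expansion into main effects and interactions,

$$
f=\sum_{S\subseteq\{1,\dots,m\}}\hat f(S)\chi_S,\qquad \chi_S(x)=\prod_{j\in S}(-1)^{x^j}.
$$

Write $\chi_j=\chi_{\{j\}}$. Let $W_{>d}=\sum_{|S|>d}\hat f(S)^2$ be the variance due to interactions among more than $d$ variables. The law has *order at most $d$* if $W_{>d}=0$. We maintain three assumptions.

**A1.** The vector $x$ is uniform on $\{0,1\}^m$. Also, $Ey^2\le1$ and $\sup_nE|y|^q<\infty$ for every $q\ge1$.

**A2.** $\lim_{d\to\infty}\limsup_{n\to\infty}W_{>d}=0$.

**A3.** Let $k=\min\{m,\lfloor3/c\rfloor\}$, with $k=m$ if $c=0$. For some $\gamma\in(0,1)$ and all large $n$, we have $k^2\log(2m)\le n^\gamma$.

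Assumption A2 is known as noise stability. It does not limit the number of relevant variables. It holds for all laws of bounded order and, by a theorem of Peres, for all linear threshold rules ([8], Chapter 5).

Assumption A3 allows $m$ as large as $\exp(n^{\gamma'})$, for any $\gamma'<1$, if $c$ is a positive constant as in [1], or if $c=(\log n)^{-2}$. With no cost at all, it allows $m\le n^{\gamma'/2}$.

### 1.3 The Attention Problem

Consider a second agent, who knows $f$ but attends to attribute $j$ only to a degree $\rho_j\in[0,1]$. She replaces $\chi_j$ by $\rho_j\chi_j$ wherever it occurs in the expansion of $f$. With $\rho_S=\prod_{j\in S}\rho_j$, her belief and her loss are

$$
T_\rho f=\sum_S\rho_S\hat f(S)\chi_S,\qquad L(\rho)=\|f-T_\rho f\|^2=\sum_S\hat f(S)^2(1-\rho_S)^2 .
$$

Equivalently, $T_\rho f(x)=E[f(x')\mid x]$, where $x'$ is obtained by flipping each $x^j$ independently with probability $(1-\rho_j)/2$. The mutual information between $x$ and $x'$ is

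$$
I(\rho)=\sum_j\iota(\rho_j),\qquad \iota(r)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r).
$$

Call $\rho$ *feasible* if $I(\rho)\le\log n$. The *attention problem* is

$$
V=\min\{\,L(\rho)+c\,|supp(\rho)|\ :\ I(\rho)\le\log n\,\}. \tag{1.2}
$$

The regret of a feasible $\rho$ is $R(\rho)=L(\rho)+c|supp(\rho)|-V$. We write $V_0$ for the value of (1.2) without the cost term.

## 2 Results

### 2.1 Capacity

Our main result says that the two agents have asymptotically the same optimal loss and the same nearly optimal beliefs. All proofs are in the Supporting Information.

**Theorem 1.** *Assume A1–A3. There are numbers $\zeta_n\to0$ such that, with probability tending to one, the following hold for all $\varepsilon\in[0,1]$.*

*(a) $|\inf_w AMSE(w)-\sigma^2-V|\le\zeta_n$.*

*(b) For every $\varepsilon$-EOSF $w$ there is a feasible $\rho$ with $supp(\rho)\subseteq supp(w)$ and*

$$R(\rho)+\|\bar y^w-T_\rho f\|^2\le\varepsilon+\zeta_n .$$

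*Moreover, $MSE(w)$ is within $\zeta_n$ of the out-of-sample error $\sigma^2+\|f-\bar y^w\|^2$.*

*(c) For every feasible $\rho$ with $R(\rho)\le\varepsilon$, the weights*

$$w^j=2\,\mathrm{artanh}\big((1-2(\log n)^{-1/3})\rho_j\big)$$

*form an $(\varepsilon+\zeta_n)$-EOSF, and $\|\bar y^w-T_\rho f\|^2\le\zeta_n$.*

To see where $\log n$ comes from, think of the agent as retrieving a past case with probability proportional to its similarity. A case that resembles the present one to degree $\rho$ occurs about once in $e^{I(\rho)}$ observations. Below capacity there are many such cases, and their noise averages out.

The main work is to show that nothing is gained above capacity. The agent may use arbitrarily large weights, on many different scales, chosen after seeing the data. She may then rely on a few nearest neighbors, whose mismatches with the present case are dependent across attributes. We show that every such rule is asymptotically dominated by a feasible allocation of attention.

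For additive laws the solution is explicit, and the exponential form in (1.1) turns out to be optimal.

**Proposition 1.** *Assume A1, and let $f=\beta_0+\sum_j\beta_j\chi_j$ have more than $\log_2n$ nonzero slopes.*

*(a) $L$ has a unique feasible minimizer $\rho$. In terms of $w^j=2\,\mathrm{artanh}\,\rho_j$, it satisfies*

$$w^j\big(1+e^{w^j}\big)=\mu\beta_j^2,$$

*where $\mu$ is determined by $I(\rho)=\log n$.*

*(b) Let $s\ge0$ be any similarity function that depends only on the set of attributes on which two cases differ. It may be chosen with knowledge of $f$, but not of the database. Its belief satisfies $E\|f-\bar y^s\|^2\ge V_0-o(1)$.*

### 2.2 Agreement

In this subsection we assume $c\log n\to0$, so that the cost of variables does not itself force a choice between theories. Define

$$D_n(\varepsilon)=\sup\{\|\bar y^w-\bar y^{w'}\| : w,w'\text{ are }\varepsilon\text{-EOSFs}\}.$$

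Agents *agree* if $D_n(\varepsilon_n)\to0$ in probability for every positive sequence $\varepsilon_n\to0$. They *learn* if, for every such sequence, the supremum of $\|\bar y^w-f\|$ over $\varepsilon_n$-EOSFs tends to zero in probability.

**Theorem 2.** *Assume A1–A3 and $c\log n\to0$.*

*(a) Agents learn if and only if there are sets $J_n$ of at most $(1+o(1))\log_2n$ variables such that $\|f-E[f\mid (x^j)_{j\in J_n}]\|\to0$.*

*(b) With probability tending to one, for all $\varepsilon\in(0,1]$,*

$$D_n(\varepsilon)\le\sqrt{8\varepsilon}+\sqrt{3W_{>2}}+o(1).$$

*(c) For every $\delta>0$ there is $b>0$ with the following property. If $m\ge(1+\delta)\log_2n$, there are laws of order three, with $y=f(x)$, and a sequence $\varepsilon_n\to0$ such that $P(D_n(\varepsilon_n)\ge b)\to1$. If $m\ge C\log n$ for a suitable absolute constant $C$, the laws can be chosen so that two disagreeing $\varepsilon_n$-EOSFs have disjoint supports.*

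The three parts immediately give the following classification.

**Corollary.** *Under the same assumptions, fix $d\ge1$ and let $m/\log_2n\to\alpha\in[0,\infty]$. Agents agree for all laws of order at most $d$ if and only if $d\le2$ or $\alpha\le1$.*

The difference between two and three is a matter of returns to scale. A small amount of attention $r$, paid to each variable in an interaction of order $d$, uses capacity of order $r^2$ and reduces the loss by an amount of order $r^d$. For $d\le2$ there are no increasing returns, and a compromise between two theories does at least as well as their average. For $d=3$ it pays to study some interactions closely and ignore the rest, and equally good selections may differ.

In the example with disjoint supports, about $4.7\log_2n$ variables suffice. Each of the two agents then explains about 31% of the variance of $y$, using none of the other's variables.

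### 2.3 Complexity

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and an integer $d\ge1$. There is an algorithm that takes the database and $c$ as input, runs in time polynomial in $n$ and $m$, and, under A1–A3, returns an $(\varepsilon+W_{>d})$-EOSF with probability tending to one.*

By A2, the term $W_{>d}$ can be made as small as desired. The degree of the polynomial depends on $\varepsilon$ and $d$. The reason for the result is that an agent with capacity $\log n$ can make appreciable use of only $O(\log n)$ variables. A list of $O(\log n)$ candidates can be identified from the data, and exhaustive search over that list takes polynomial time.

### 2.4 Related Results on Learning

The classical theory of cross-validated kernel regression keeps the number of variables fixed ([9], [10]). Conn and Li [11] prove an oracle inequality for $K$-fold selection of a bandwidth matrix, and derive rates for laws with low-dimensional structure. Our main interest is in laws that cannot be learned, for which one needs to identify the limiting error and the limiting beliefs.

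The closest work is by Zavatone-Veth and Pehlevan [12]. Building on [13], they treat kernel regression with exponentially many observations as a random energy model; see [14] for density estimation. For spherical data, one given bandwidth and a single-index law, they argue that predictions are attenuated, and that the attenuation stops improving at a threshold set by the sample size. Their derivation is not rigorous, and they leave the mean squared error as a conjecture with an undetermined correction. Theorem 1 concerns the cube rather than the sphere. There it determines the optimal error and the optimal beliefs for every noise-stable law, with a separate data-selected weight for each variable.

Several tools are borrowed. Lemma 2 adapts the argument of Chatterjee and Diaconis [15] on the sample size needed for importance sampling. Lemma 3 uses the device of conditioning on a few coordinates to remove correlations, as in [16]. Lemma 1 is in the tradition of stability bounds for leave-one-out estimates [17]. The algorithm begins by estimating low-order coefficients, as in [18].

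## 3 Discussion

### 3.1 Comparison with Regression

Suppose that $f$ is additive with $m$ equal slopes, where $\log n\ll m\le n^{1/3}$ and $c=0$. Least squares learns this law. Similarity-based agents explain only a fraction $2r-r^2+o(1)$ of its variance, where $\iota(r)=(\log n)/m$, and this fraction tends to zero. When $m$ is a constant multiple of $\log_2n$, greater than one, they all underreact to every attribute by the same factor. Their agreement is therefore no evidence that they are right.

### 3.2 Rational Inattention

Problem (1.2) combines the constraint of [6], with a separate channel for each attribute, and the attenuated perception of [7]. It is not the Bayesian problem of an agent who sees only a noisy signal. Our agent sees $x$ exactly, and the noise lies in the precedents available to her. One testable consequence is that doubling her experience adds one bit of capacity.

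It is known that scarce data can justify coarse models ([19], [20]), and the working paper [21] already observes that additional variables can harm a similarity function. Theorem 1 gives this idea an exact information-theoretic form. Sims [22] derives Shepard's exponential law of generalization [23] from an assumed capacity constraint. Proposition 1(b) obtains the optimality of the exponential form from the sample size alone.

### 3.3 Scope

The proofs use both the independence and the symmetry of the attributes. We make no claim for correlated or unbalanced attributes, or for the continuous ones in Propositions 1 and 2 of [1]. Our error bounds vanish slowly, and the examples in Theorem 2(c) show that disagreement is possible without showing that it is typical.

Some condition such as A2 is necessary. If $n=2^m$, $c=0$ and $y=f(x)$ for a table $f$ of independent random signs, then $V=0$. Yet a fraction of about $1/e$ of all configurations never appears in the database, and no method can predict $y$ there.

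## Supporting Information: Proofs

### Preliminaries

Throughout, $n$ is large, $\kappa=\log n$ and $\Delta=\kappa^{2/3}$. All $o(1)$ bounds are uniform in $w$ and $\rho$. We write $U$ for the uniform measure on $\{0,1\}^m$ and $\oplus$ for addition modulo 2. A vector is *admissible* if it has at most $k$ nonzero coordinates.

**The information cost.** We have $\iota(r)=\sum_{l\ge1}r^{2l}/(2l(2l-1))$, with $\iota'=\mathrm{artanh}$ and $\iota(1)=\log2$. Hence $\iota$ is convex both in $r$ and in $r^2$, and

$$\sum_j\rho_j^2\le2I(\rho),\qquad I(\lambda\rho)\le\lambda I(\rho)\quad(0\le\lambda\le1).\tag{S1}$$

For every $d$ we have $\|T_{\lambda\rho}f-T_\rho f\|^2\le d^2(1-\lambda)^2+W_{>d}$. So, by A2, for $\lambda_n\in[0,1]$,

$$\lambda_n\to1\ \Longrightarrow\ \sup_\rho\|T_{\lambda_n\rho}f-T_\rho f\|\to0.\tag{S2}$$

**Truncation.** Put $K=n^{(1-\gamma)/20}$. By A1, clipping $y$ to $[-K,K]$ leaves the database unchanged with probability tending to one, and changes $y$ by $o(1)$ in $L^2$. It therefore changes $f$, $T_\rho f$, $\sigma^2$, $L$ and $W_{>d}$ by $o(1)$, and it preserves the assumptions. In the lemmas and in the proofs of Theorems 1 and 3, we may thus assume $|y|,|y_0|\le K$.

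**The retrieval measure.** Write $s(z)=s^w(z,0)$. Let $x$ be a new uniform point, and set $z_i=x\oplus x_i$. The $z_i$ are i.i.d. uniform and independent of $x$. They remain i.i.d. uniform given any single case, so each $(x_i,y_i)$ is independent of $(z_1,\dots,z_n)$.

Let $p_i=s(z_i)/\sum_ls(z_l)$, with all $p_i=0$ if the sum vanishes. Define

$$\nu_w(z)=E\sum_ip_i1\{z_i=z\},\qquad \hat\nu_w(S)=\sum_z\nu_w(z)\chi_S(z).$$

We use the same hat notation for other measures. The total mass $|\nu_w|$ is at most one. Since $p_i\le1$,

$$\nu_w\le nU.\tag{S3}$$

Averaging over the database at a fixed $x$ gives $E\bar y^w(x)=\sum_z\nu_w(z)f(x\oplus z)+(1-|\nu_w|)y_0$. Thus

$$E\bar y^w=\text{constant}+\sum_{S\ne\emptyset}\hat\nu_w(S)\hat f(S)\chi_S.\tag{S4}$$

Finally, let $\pi_r$ be the product measure with density $\varphi_r=\prod_j(1+r_j\chi_j)$ relative to $U$, so that $\hat\pi_r(S)=r_S$. Put $r(w)_j=\tanh(w^j/2)$. Then $s$ is proportional to $\varphi_{r(w)}$.

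### Three Lemmas

**Lemma 1 (uniformity).** *With probability tending to one, for all admissible $w$ and all $h\in\{f\}\cup\{T_\rho f:\rho\text{ admissible}\}$,*

$$\|h-\bar y^w\|^2=E\|h-\bar y^w\|^2+O(1/K),\qquad MSE(w)=\sigma^2+\|f-\bar y^w\|^2+O(1/K).$$

*The expectation is taken with $w$ and $h$ fixed.*

**Proof.** All the functions involved are bounded by $K$. Squared errors therefore lie in $[0,4K^2]$ and are $4K$-Lipschitz in the prediction. In the first two steps, fix $w$ and $h$ and write $\bar y=\bar y^w$.

*Step 1: the first estimate.* We use McDiarmid's inequality [24]. If replacing one of $n$ independent arguments changes a function by at most $a$, then each one-sided deviation of size $t$ from its mean has probability at most $\exp(-2t^2/(na^2))$.

Let $u=K^6/n$, and choose $\tau\ge0$ with $U(s>\tau)\le u\le U(s\ge\tau)$. Suppose first that $\tau>0$. Put $s_1=\min(s,\tau)$ and $s_2=s-s_1$, and let $\bar s=\int s_1\,dU\ge u\tau$. Define

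$$F_y(x)=\frac1{n\bar s}\sum_is_1(x\oplus x_i)y_i,\qquad N_y(x)=\frac1{n\bar s}\sum_is_2(x\oplus x_i)y_i .$$

Define $F_1$ and $N_1$ in the same way with $1$ in place of $y_i$, and set

$$\tilde y=\frac{EF_y+N_y}{1+N_1}.$$

Then $|\tilde y|\le K$. From $\bar y\,(F_1+N_1)=F_y+N_y$ we get

$$(\bar y-\tilde y)(1+N_1)=\bar y\,(1-F_1)+F_y-EF_y.$$

In the norm of $L^1(U)$, it follows that

$$\|\bar y-\tilde y\|_1\le\Xi:=K\|F_1-1\|_1+\|F_y-EF_y\|_1 .$$

At each $x$ we have $EF_1=1$ and $\mathrm{Var}\,F_1\le\tau/(n\bar s)\le K^{-6}$. Likewise $\mathrm{Var}\,F_y\le K^{-4}$. Hence $E\Xi\le2K^{-2}$. Replacing a case changes $\Xi$ by at most $4K/n$, so

$$P(\Xi>3K^{-2})\le\exp(-n/(8K^6)).$$

If $\tau=0$, take $\tilde y=\bar y$ and $\Xi=0$.

In both situations, replacing a case at $x_i$ by a case at $x_i'$ changes $\tilde y(x)$ only if $s(x\oplus x_i)>\tau$ or $s(x\oplus x_i')>\tau$. These points have measure at most $2u$, so $\|h-\tilde y\|^2$ changes by at most $8K^8/n$. It is therefore within $1/K$ of its mean, except with probability $2\exp(-n/(32K^{18}))$.

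Since $n/K^{18}=n^\gamma K^2$, the first estimate holds with error $21/K$, except with probability $3\exp(-n^\gamma K^2/32)$.

*Step 2: the second estimate.* Let $b=\lceil n/K^3\rceil$. For a set $H$ of $b$ cases, let $\bar y_{-H}$ be the belief computed without them, and put

$$Z_H=\frac1b\sum_{i\in H}(y_i-\bar y_{-H}(x_i))^2-\sigma^2-\|f-\bar y_{-H}\|^2 .$$

Given the other cases, $Z_H$ is an average of $b$ independent centered variables, each with range of length at most $4K^2$. Hoeffding's lemma [25] gives $Ee^{tZ_H}\le\exp(2t^2K^4/b)$. By convexity the same bound holds for the average $\bar Z$ of $Z_H$ over all $H$. Thus

$$P(|\bar Z|>1/K)\le2\exp(-n/(8K^9)).$$

Deleting cases that carry a share $p$ of the total similarity changes a prediction by at most $2Kp$. This includes $p=1$, when the default is used. For a uniformly chosen $H$, the mean share deleted at a new point is at most $b/n$. In the leave-one-out prediction for $i$, given $i\in H$, it is at most $(b-1)/(n-1)\le b/n$. Consequently, for every database,

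$$\big|MSE(w)-\sigma^2-\|f-\bar y\|^2-\bar Z\big|\le16K^2b/n\le32/K .$$

*Step 3: a union bound.* Call two admissible weight vectors equivalent if both of the following hold:

- They have the same zero coordinates and the same infinite coordinates.
- On the set $J$ of remaining coordinates, they give the same sign ($-$, $0$ or $+$) to $\sum_{j\in J}w^jv_j-l/n$, for all $v\in\{-1,0,1\}^J$ and all integers $|l|\le n^2$.

A family of $N$ affine functions on $\mathbb R^k$ has at most $(2N+1)^k$ sign patterns. By A3, the number of classes is therefore at most

$$(2m+1)^k\big(2\cdot3^k(2n^2+1)+1\big)^k=\exp(O(n^\gamma\log n)).$$

Fix a point and any database of at most $n$ cases. Under two equivalent vectors the same cases have positive similarity, and the same cases have maximal similarity. If the maximum is positive, divide by it. Each case then has two similarities that either agree within a factor $e^{1/n}$ or are both at most $e^{-n}$. So the two predictions differ by $O(K/n)$, and the squared errors by $O(K^2/n)$.

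Similarly, rounding an admissible $\rho$ down to multiples of $1/(nk)$ moves $T_\rho f$ by at most $1/n$ in norm. There are $\exp(O(n^\gamma\log n))$ rounded vectors.

Apply Steps 1 and 2 to one $w$ from each class, with $h=f$ or with $h=T_\rho f$ for a rounded $\rho$. The union bound succeeds because $K^2/\log n\to\infty$. □

**Lemma 2 (below capacity).** *Let $r=r(w)$ satisfy $I(r)\le\kappa-2\Delta$. Then $E\|\bar y^w-T_rf\|^2=o(1)$, and $|\nu_w(A)-\pi_r(A)|\le5\kappa^{-1/3}$ for every set $A$.*

**Proof.** Under $\pi_r$, the variable $\log\varphi_r$ is a sum of independent terms. Its mean is $I(r)$, and its variance is

$$\sum_{j:\,r_j<1}(1-r_j^2)\,\mathrm{artanh}^2r_j\le\sum_jr_j^2\le2\kappa ,$$

where the first inequality is $\theta\le\sinh\theta$ at $\theta=\mathrm{artanh}\,r_j$. By Chebyshev's inequality,

$$\pi_r\big(|\log\varphi_r-I(r)|>\Delta\big)\le2\kappa^{-1/3}.\tag{S5}$$

Let $X_y=\frac1n\sum_i\varphi_r(z_i)y_i$ and $X_1=\frac1n\sum_i\varphi_r(z_i)$. Given $x$, these are averages of i.i.d. terms with means $T_rf(x)$ and $1$.

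Split each term according to whether $\varphi_r(z_i)\le ne^{-\Delta}$. Recall that $y_i$ is independent of $z_i$ and that $Ey_i^2\le1$. The average of the lower parts has expected conditional variance at most $e^{-\Delta}$. By (S5), the average of the upper parts has expected absolute value at most $2\kappa^{-1/3}$. Therefore

$$\max\big\{E|X_y-T_rf(x)|,\ E|X_1-1|\big\}\le e^{-\Delta/2}+4\kappa^{-1/3}\le5\kappa^{-1/3}.$$

The sums $\sum_ip_i1_A(z_i)$ and $\frac1n\sum_i\varphi_r(z_i)1_A(z_i)$ differ by at most $|X_1-1|$. Their means are $\nu_w(A)$ and $\pi_r(A)$, which proves the second claim.

For the first claim, $\bar y^w(x)=X_y/X_1$ whenever $X_1>0$, and $T_rf(x)$ is bounded in $L^2$. Hence $\bar y^w(x)-T_rf(x)\to0$ in probability along any sequence of eligible $w$. Each $y_i$ is independent of $p_i$, so Jensen's inequality gives $E\bar y^w(x)^4\le Ey^4+y_0^4$. Also $E(T_rf(x))^4\le Ey^4$. These bounds upgrade the convergence to $L^2$. □

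**Lemma 3 (domination).** *For every $w\in[0,\infty]^m$ there is a feasible $\rho$, depending only on $w$ and $n$, with $supp(\rho)\subseteq supp(w)$ and*

$$\hat\nu_w(S)\le\rho_S+16\kappa^{-1/36}\qquad\text{whenever }|S|\le\kappa^{1/8}.$$

**Proof.** Write $J=supp(w)$, $d=\kappa^{1/8}$ and $\eta=\kappa^{-1/36}$.

*Step 1: comparison with a product measure.* We find a feasible $r$ supported in $J$, and a measure $\nu'\le\nu_w$, such that

$$|\nu_w|-|\nu'|\le7\kappa^{-1/3},\qquad\nu'\le e^{3\Delta}\pi_r.\tag{S6}$$

Let $J_\infty$ be the set of infinite coordinates of $w$. There are three cases.

(i) Suppose $I(r(w))\le\kappa-2\Delta$. Take $r=r(w)$ and $\nu'=\min(\nu_w,\pi_r)$, and use Lemma 2.

(ii) Suppose $|J_\infty|\log2\ge\kappa-2\Delta$. Let $r$ be the indicator of $\lceil(\kappa-2\Delta)/\log2\rceil$ elements of $J_\infty$. It is feasible. The measure $\nu_w$ is carried by points that vanish on $J_\infty$, and there $\varphi_r\ge ne^{-2\Delta}$. By (S3) we may take $\nu'=\nu_w$.

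(iii) Otherwise, continuity gives $t\in(0,1)$ with $I(r(tw))=\kappa-2\Delta$. Take $r=r(tw)$ and $A=\{\varphi_r<ne^{-3\Delta}\}$. By (S5) and Lemma 2, $\nu_{tw}(A)\le7\kappa^{-1/3}$.

Since $\varphi_r$ is proportional to $s^t$, the set $A$ is a sublevel set of $s$. Passing from $tw$ to $w$ multiplies each similarity by $s^{1-t}$, which is smaller on $A$ than off $A$. For every database, the share of similarity carried by cases with $z_i\in A$ therefore does not increase. Hence $\nu_w(A)\le7\kappa^{-1/3}$. Off $A$, (S3) gives $\nu_w\le e^{3\Delta}\pi_r$. Let $\nu'$ be the restriction of $\nu_w$ to the complement of $A$.

*Step 2: removing the dependence.* Complete $\nu'$ to the probability measure $\mu=\nu'+(1-|\nu'|)\pi_r$. Since $\hat\pi_r(S)\ge0$, (S6) gives

$$\hat\nu_w(S)\le\hat\mu(S)+7\eta,\qquad KL(\mu\,\|\,\pi_r)\le\log(e^{3\Delta}+1)\le4\Delta,$$

where $KL$ is relative entropy.

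For $Q\subseteq J$, let $\Phi(Q)$ be the relative entropy between the marginals of $\mu$ and $\pi_r$ on $Q$. Then $0\le\Phi(Q)\le4\Delta$. Start with $Q=\emptyset$. As long as some $S\subseteq J\setminus Q$ with $|S|\le d$ satisfies $\Phi(Q\cup S)-\Phi(Q)>\eta^2/2$, add it to $Q$. The process stops with

$$|Q|\le8d\Delta/\eta^2.$$

Because $\pi_r$ is a product measure, the chain rule identifies $\Phi(Q\cup S)-\Phi(Q)$ with the mean relative entropy between the conditional law of $z^S$ given $z^Q$ under $\mu$ and the law of $z^S$ under $\pi_r$. Pinsker's and Jensen's inequalities then give

$$E_\mu\big|E_\mu[\chi_S\mid z^Q]-r_S\big|\le\eta\qquad(S\subseteq J\setminus Q,\ |S|\le d).$$

*Step 3: full attention to the exceptional variables.* Let $\rho'$ equal $1$ on $Q$ and $r$ elsewhere. For $S\subseteq J$ with $|S|\le d$,

$$\hat\mu(S)=E_\mu\big[\chi_{S\cap Q}\,E_\mu[\chi_{S\setminus Q}\mid z^Q]\big]\le r_{S\setminus Q}+\eta=\rho'_S+\eta .$$

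Since $I(\rho')\le\kappa+|Q|$, the vector $\rho=\kappa\rho'/(\kappa+|Q|)$ is feasible by (S1). Moreover,

$$\rho'_S-\rho_S\le d|Q|/\kappa\le8d^2\Delta/(\kappa\eta^2)=8\eta .$$

This proves the claim for $S\subseteq J$. If $S\not\subseteq J$, flipping a coordinate of $S\setminus J$ preserves $\nu_w$ and reverses the sign of $\chi_S$. Hence $\hat\nu_w(S)=0$. □

### Proof of Theorem 1

Given $w$, take $\rho$ from Lemma 3. Expanding the square and using (S4),

$$E\|f-\bar y^w\|^2=L(\rho)+E\|T_\rho f-\bar y^w\|^2+2\sum_{S\neq\emptyset}\hat f(S)^2(1-\rho_S)(\rho_S-\hat\nu_w(S)).$$

The last term is at least $-32\kappa^{-1/36}-2W_{>\kappa^{1/8}}$, which tends to zero by A2.

Now work on the event of Lemma 1. For every admissible $w$, the inclusion $supp(\rho)\subseteq supp(w)$ gives

$$AMSE(w)\ge\sigma^2+V+R(\rho)+\|\bar y^w-T_\rho f\|^2-o(1).\tag{S7}$$

For every admissible $w$ with $I(r(w))\le\kappa-2\Delta$, Lemmas 1 and 2 give

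$$\|\bar y^w-T_{r(w)}f\|=o(1),\qquad MSE(w)=\sigma^2+L(r(w))+o(1).\tag{S8}$$

In particular, $AMSE(0)\le1+o(1)$. An inadmissible $w$ has $AMSE(w)>3$. It therefore does not affect the infimum and is not a $1$-EOSF.

Let $\rho$ be feasible with $R(\rho)\le1$. Since $V\le L(0)\le1$, we have $c|supp(\rho)|\le2$, so $\rho$ is admissible. The vector $w$ in part (c) has the same support, and $r(w)=(1-2\Delta/\kappa)\rho$. By (S1), (S2) and (S8),

$$\|\bar y^w-T_\rho f\|=o(1),\qquad AMSE(w)=\sigma^2+V+R(\rho)+o(1).\tag{S9}$$

Applying (S9) to a minimizer of (1.2) and comparing with (S7) proves (a). Part (c) now follows from (S9), and part (b) from (S7) and Lemma 1. □

### Proof of Proposition 1

(a) For $\lambda>0$, the function $L+\lambda I$ is separable and strictly convex. Its minimizer solves

$$2\beta_j^2(1-\rho_j)=\lambda\,\mathrm{artanh}\,\rho_j.$$

As $\lambda$ decreases from $\infty$ to $0$, the value of $I$ at this minimizer increases continuously from $0$ to a limit above $\kappa$. At the $\lambda$ for which $I=\kappa$, we obtain the unique feasible minimizer of $L$. Substituting $1-\rho_j=2/(1+e^{w^j})$ gives the formula, with $\mu=8/\lambda$.

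(b) The retrieval measure $\nu$ can be defined for any such $s$, and (S3) and (S4) remain valid. The probability measure $\nu+(1-|\nu|)U$ has density at most $n+1$ relative to $U$, and under it $\chi_j$ has mean $\hat\nu(\{j\})$.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. So $\rho_j=\max(\hat\nu(\{j\}),0)$ satisfies $I(\rho)\le\log(n+1)$. By Jensen's inequality and (S4), $E\|f-\bar y^s\|^2\ge L(\rho)$. Multiplying $\rho$ by $\kappa/\log(n+1)$ makes it feasible and changes $L$ by $o(1)$. □

### Proof of Theorem 2

We first show that the cost is negligible. Fix $h>0$. Setting to zero all coordinates of a feasible $\rho$ that are below $h$ increases $L$ by at most $2h$. By (S1), at most $2\kappa/h^2$ nonzero coordinates remain. Since $c\kappa\to0$ and $h$ is arbitrary,

$$V=V_0+o(1),\qquad\text{and hence}\qquad R(\rho)\ge L(\rho)-V_0-o(1).\tag{S10}$$

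**Part (a).** By Theorem 1 and (S10), with probability tending to one every $\varepsilon_n$-EOSF satisfies $\|f-\bar y^w\|^2=V_0+o(1)$. So agents learn if and only if $V_0\to0$.

Suppose the sets $J_n$ exist. Then $\lambda_n1_{J_n}$ is feasible for some $\lambda_n\to1$. Since $T_{1_{J_n}}f=E[f\mid(x^j)_{j\in J_n}]$, (S2) gives $V_0\to0$.

Conversely, suppose $V_0\to0$, and let $\rho$ attain $V_0$. Put $h=V_0^{1/4}+1/n$ and $J_n=\{j:\rho_j\ge1-h\}$. Then

$$|J_n|\le\frac{\kappa}{\iota(1-h)}=(1+o(1))\log_2n,\qquad\sum_{S\not\subseteq J_n}\hat f(S)^2\le \frac{V_0}{h^2}\to0 .$$

**Part (b).** Let $w,w'$ be $\varepsilon$-EOSFs, and take $\rho,\rho'$ from Theorem 1(b). Define

$$\rho''_j=\sqrt{(\rho_j^2+\rho_j'^2)/2}.$$

This vector is feasible because $\iota$ is convex in $r^2$.

Let $M_S=(\rho_S+\rho'_S)/2$. For $|S|\le2$, the Cauchy–Schwarz inequality gives $\rho''_S\ge M_S$. For every $S$ we have $\rho''_S\ge\sqrt{\rho_S\rho'_S}\ge M_S-\frac12$, which implies $(1-\rho''_S)^2\le(1-M_S)^2+\frac34$. By the parallelogram law,

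$$V_0\le L(\rho'')\le\sum_S\hat f(S)^2(1-M_S)^2+\tfrac34W_{>2}=\frac{L(\rho)+L(\rho')}2-\tfrac14\|T_\rho f-T_{\rho'}f\|^2+\tfrac34W_{>2}.$$

Put

$$a=L(\rho)+L(\rho')-2V_0,\qquad a'=\|\bar y^w-T_\rho f\|^2+\|\bar y^{w'}-T_{\rho'}f\|^2.$$

We have shown that $\|T_\rho f-T_{\rho'}f\|^2\le2a+3W_{>2}$. Theorem 1(b) and (S10) give $a+a'\le2\varepsilon+o(1)$. Therefore

$$\|\bar y^w-\bar y^{w'}\|\le\sqrt{2a'}+\sqrt{2a}+\sqrt{3W_{>2}}\le\sqrt{8\varepsilon}+\sqrt{3W_{>2}}+o(1).$$

**Part (c).** Let $g(t)=2t-t^2$. The ratio $g(r^3)/(3\iota(r))$ is positive and continuous on $(0,1]$, and tends to zero as $r\to0$. Let $G$ be its maximum, attained at $r_*>0$. If $\rho_1,\rho_2,\rho_3$ have mean $\bar r$, then

$$g(\rho_1\rho_2\rho_3)\le g(\bar r^3)\le3G\iota(\bar r)\le G\sum_{j\le3}\iota(\rho_j).\tag{S11}$$

Equality holds both at $(0,0,0)$ and at $(r_*,r_*,r_*)$.

Choose $q\in(0,1)$ close to one and $\theta>0$ small, so that $3\theta\iota(r_*)<1$ and $1/\iota(q)+6\theta\le(1+\delta)/\log2$. Put

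$$N=\lfloor\theta\kappa\rfloor,\qquad M=\Big\lfloor\frac{\kappa-3N\iota(r_*)}{\iota(q)}\Big\rfloor,\qquad a^2=\frac{G\,\mathrm{artanh}\,q}{2(1-q)}.$$

Since $M+6N\le m$, there are disjoint triples $S_1,\dots,S_{2N}$ outside $\{1,\dots,M\}$. Let

$$y=f(x)=\beta\Big(a\sum_{j\le M}\chi_j+\sum_{l\le2N}\chi_{S_l}\Big),\qquad\beta^{-2}=a^2M+2N .$$

This is a weighted sum of independent signs with variance one, so A1 holds by Khintchine's inequality. A2 is immediate.

The function $L/\beta^2+GI$ splits into terms that involve disjoint groups of variables:

- For $j\le M$, the term $a^2(1-\rho_j)^2+G\iota(\rho_j)$ is convex and is minimized at $q$.
- For a triple $S$, the term is $1-g(\rho_S)+G\sum_{j\in S}\iota(\rho_j)$. By (S11), it is minimized at both $(0,0,0)$ and $(r_*,r_*,r_*)$.
- For any other variable, the term $G\iota(\rho_j)$ is minimized at zero.

For any collection $\mathcal C$ of $N$ triples, let $\rho^{\mathcal C}$ equal $q$ on $\{1,\dots,M\}$, $r_*$ on the triples in $\mathcal C$, and zero elsewhere. It minimizes $L/\beta^2+GI$, and $\kappa-\log2\le I(\rho^{\mathcal C})\le\kappa$. Hence

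$$L(\rho^{\mathcal C})\le V_0+\beta^2G\log2=V_0+o(1).$$

Its support has size $O(\kappa)$, so $R(\rho^{\mathcal C})\to0$.

For two complementary collections, the beliefs $T_{\rho^{\mathcal C}}f$ are at squared distance $2N\beta^2r_*^6$. This tends to a positive constant. Theorem 1(c) turns the two attention vectors into the required $\varepsilon_n$-EOSFs.

For disjoint supports, repeat the construction with $M=0$ and $N=\lfloor\kappa/(3\iota(r_*))\rfloor$. This is possible when $m\ge2\kappa/\iota(r_*)$. The unused capacity is at most $3\log2$, so the same argument applies. The limiting squared distance is $r_*^6$, and each agent explains a limiting fraction $g(r_*^3)/2$ of the variance. The illustrative figures in Section 2.2 use the numerical value $r_*\approx0.73$. □

### Proof of Theorem 3

Keep $g(t)=2t-t^2$, and let $\Gamma(\rho)=\sum_{1\le|S|\le d}\hat f(S)^2g(\rho_S)$. Then

$$0\le\mathrm{Var}f-\Gamma(\rho)-L(\rho)\le W_{>d}.$$

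So a feasible vector that maximizes $\Gamma-c|supp|$ to within $\xi$ has regret at most $\xi+W_{>d}$. Put $\ell=\lceil\log_2n\rceil$, $t=\ell^{-d}$ and $h=1/\lceil15d/\varepsilon\rceil$.

*Estimation.* For $1\le|S|\le d$, compute $e_S=\frac1n\sum_iy_i\chi_S(x_i)$; precision $1/n$ suffices. By Hoeffding's inequality and A3, with probability tending to one all these estimates satisfy $|e_S-\hat f(S)|\le2/K$. Assume this event. Set $a_S=e_S^2$ if $|e_S|\ge t$, and $a_S=0$ otherwise. Let $\hat\Gamma(\rho)=\sum_Sa_Sg(\rho_S)$.

Every retained set has $|\hat f(S)|\ge t/2$, so there are at most $4/t^2$ of them. The sum of $|a_S-\hat f(S)^2|$ over these sets is $O(1/(t^2K))=o(1)$.

Every discarded set has $|\hat f(S)|\le2t$. By Cauchy–Schwarz and (S1), at a feasible $\rho$ these sets contribute to $\Gamma$ at most

$$4t\sum_{|S|\le d}|\hat f(S)|\rho_S\le4t\Big(1+\sum_j\rho_j^2\Big)^{d/2}\le4t(1+2\kappa)^{d/2}=o(1).$$

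Thus $\hat\Gamma=\Gamma+o(1)$ on the feasible set, and $\sum_Sa_S\le2$. On any database for which this last inequality fails, the algorithm stops and returns $w=0$.

*Search.* Let $J=\{j:\sum_{S\ni j}a_S\ge h^3/\ell\}$. Then $|J|\le2d\ell/h^3$. Enumerate the vectors supported in $J$ with coordinates in $\{0,h,2h,\dots,1\}$. Their number is $(1+1/h)^{|J|}$, which is polynomial in $n$.

Evaluate $I$ accurately enough to keep every vector with $I\le\kappa$ and reject every vector with $I>\kappa+1$. Among those kept, choose $\rho^*$ to maximize $\hat\Gamma-c|supp|$. Return rational weights $w$ with

$$(1-2h)\rho^*_j\le r(w)_j\le(1-h)\rho^*_j .$$

These can be read from a finite table that depends only on $h$.

*Accuracy.* Take any feasible $\rho$. Rounding it down to the grid lowers $\hat\Gamma$ by at most $4dh$, since $g$ is $2$-Lipschitz and $\sum_S a_S\le2$. By (S1), the rounded vector has at most $2\kappa/h^2$ nonzero coordinates. Removing those outside $J$ lowers $\hat\Gamma$ by at most a further $2h$. Neither operation increases $I$ or the support, so the resulting vector is among those kept.

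Passing from $\rho^*$ to $r(w)$ lowers $\hat\Gamma$ by at most $8dh$. Also $I(r(w))\le(1-h)(\kappa+1)\le\kappa-2\Delta$, so $r(w)$ is feasible. Therefore

$$R(r(w))\le14dh+W_{>d}+o(1).$$

Comparing $\rho^*$ with the zero vector shows that $c|supp(w)|\le2$, so $w$ is admissible. By (S8) and Theorem 1(a), with probability tending to one,

$$AMSE(w)\le\inf AMSE+14dh+W_{>d}+o(1).$$

Since $14dh\le14\varepsilon/15$, this proves the theorem. □
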